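\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}

\title{Sharp Convergence Rates for the Stochastic VAV Method: Relaxation, Noise Moments and Warm-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Vector Auxiliary Variable (VAV) method adjusts its learning rate through a dissipative energy variable $r$. The available stochastic guarantee covers only the scalar, unrelaxed scheme. It contains the uncontrolled factor $\E[1/r_T]$ and grows like $\delta^{-3/2}$ in the failure probability $\delta$. We determine the exact worst-case order, in both the horizon $T$ and $\delta$, for the relaxed element-wise method with a fixed energy shift. If the gradient noise has $p\in(2,4]$ moments, the smallest squared gradient norm is of order $T^{-(p-2)/p}\delta^{-1/(p+1)}$ for the best constant schedule. A warm-up improves this to $T^{-(p-2)/p}\delta^{-2/(3p)}$, and no rule that chooses the learning rate before seeing the current gradient does better. For $p>4$, the rate $T^{-1/2}$ holds with probability $1-T^{1-p/4}$. The bounds are dimension-free and involve neither $r_T$ nor logarithmic factors. Correlation between the sampled loss and gradient adds a bias, which a rescaling of the learning rate removes. Finally, after a one-line change of the relaxation step, bounded variance alone gives the rate $\sqrt{\log(2/\delta)/T}$.
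\end{abstract}

\section{Introduction}
Much of the effort of training a model goes into choosing its learning rate. Energy-based optimizers hand part of this choice to an auxiliary variable, which follows the loss and decreases at every step. This monotonicity makes them stable, but it also means that energy lost to gradient noise is never recovered. A convergence theory must therefore explain how long the energy lasts. This paper answers that question for the VAV method of Zhang, Moya and Lin \cite{vav}, with matching upper and lower bounds.

\subsection{Problem Setting}
We study the problem
\[
\min_{x\in\mathbb R^n} f(x),
\]
where $f$ is smooth and possibly non-convex. At step $t$, a mini-batch $\xi_t$ provides a loss value $f(x_t;\xi_t)$ and a stochastic gradient $G_t=G(x_t;\xi_t)$. A fixed shift $c$ makes the sampled losses positive. We write
\[
F(x;\xi)=\sqrt{f(x;\xi)+c},\qquad F_t=F(x_t;\xi_t),\qquad \cM_T=\min_{0\le t<T}\|\nabla f(x_t)\|^2 .
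\]
Our goal is the best bound on $\cM_T$ that holds with probability $1-\delta$.

\subsection{Previous Works}
The scalar auxiliary variable (SAV) approach comes from the numerical analysis of gradient flows \cite{sav}, and its relaxation step is due to \cite{rsav}. Optimizers of this type include AEGD \cite{aegd}, its generalization \cite{gaegd}, and the relaxed schemes of \cite{lsz,ersav}. The element-wise relaxed scheme is analyzed with exact gradients in \cite{ersav}. The recent work \cite{pbsav} adds momentum and a curvature correction, also with a deterministic analysis.

The stochastic convergence bounds in \cite{aegd,aegdm,sgem} depend on the final energy $r_T$, and Liu and Tian \cite{sgem} leave its estimation as an open problem. The result closest to ours is \cite[Theorem 4.2]{vav}. For scalar unrelaxed SAV with learning rate $\eta$, it states that, with probability $1-\delta$,
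\begin{equation}\label{eq:old}
\cM_T\lesssim \E\Big[\frac1{r_T}\Big]\Big(\frac{1+\eta}{\eta T}+\frac{\sigma}{\sqrt{\eta T}}\Big)\delta^{-3/2},
\end{equation}
where $\sigma^2$ bounds the variance. The accompanying lower bound on $\E[r_T]$ requires $\eta=O(1/T)$ when $\sigma>0$. In that range, the right-hand side of \eqref{eq:old} does not tend to zero.

The benchmark for smooth problems with bounded variance is the rate $T^{-1/2}$ of stochastic gradient descent (SGD), which is optimal \cite{arjevani}. Polynomial dependence on $\delta$ has recently been studied for Adam and SGD \cite{jin,wu}. The damping factor in a VAV step also occurs in the non-negative Gauss--Newton (NGN) step size \cite{ngn}, and it is a form of component-wise soft clipping \cite{soft}. Those two methods keep no memory of past damping. In VAV, this memory determines the rate.

\subsection{Our Contribution}
\begin{itemize}
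\item \textbf{Convergence without an Unknown Energy Factor:} We prove a vanishing, dimension-free bound for the relaxed element-wise method. With four noise moments it has the optimal order $T^{-1/2}$. For every $p>2$, the exponent of $1/\delta$ falls from $3/2$ to less than $1/3$ (Theorem~\ref{thm:main}).
\item \textbf{Matching Lower Bounds:} The dependence on $T$ and $\delta$ is exact (Theorem~\ref{thm:lower}). In particular, four moments are necessary for the rate $T^{-1/2}$, constant schedules are suboptimal in $\delta$, and a two-phase warm-up is optimal.
\item \textbf{Weaker Assumptions:} The bounds on the loss and the gradient can be removed (Corollary~\ref{cor:unbounded}). A fully relaxed variant needs only bounded variance and depends logarithmically on $1/\delta$ (Theorem~\ref{thm:full}).
\end{itemize}

\section{VAV method}
Let $\eta_t>0$ be the learning rate and $\psi_t\in[0,1]$ the relaxation parameter. Starting from $r_{0,i}=F_0$, the VAV dynamics of \cite{ersav,vav} read, for $i=1,\dots,n$,
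\begin{subequations}\label{eq:vav}
\begin{align}
x_{t+1,i}-x_{t,i}&=-\eta_t\frac{\tilde r_{t+1,i}}{F_t}G_{t,i},\label{eq:vav-a}\\
\tilde r_{t+1,i}-r_{t,i}&=\frac{G_{t,i}}{2F_t}(x_{t+1,i}-x_{t,i}),\label{eq:vav-b}\\
r_{t+1,i}&=\omega_{t,i}\tilde r_{t+1,i}+(1-\omega_{t,i})F_{t+1}.\label{eq:vav-c}
\end{align}
\end{subequations}
The weight $\omega_{t,i}\in[0,1]$ is minimal subject to
\begin{equation}\label{eq:constraint}
r_{t+1,i}^2-\tilde r_{t+1,i}^2\le\frac{\psi_t}{\eta_t}(x_{t+1,i}-x_{t,i})^2 .
\end{equation}
The scheme has an explicit solution in terms of
\[
u_{t,i}=\frac{\eta_tG_{t,i}^2}{2F_t^2},\qquad \chi_\psi(u)=\frac{\sqrt{1+2\psi u}}{1+u}.
\]

\section{Discussion of the Algorithm}
\subsection{Baseline Algorithm}
We use learning rates $\eta_t=\alpha_tF_t^{\nu}$, where $(\alpha_t)$ is a deterministic schedule and $\nu\in\{0,1\}$. A constant schedule with $\nu=0$ is the baseline of \cite{vav}. Algorithm~\ref{alg} is equivalent to \eqref{eq:vav}--\eqref{eq:constraint} by Theorem~\ref{thm:stable}. It evaluates one loss and one gradient per step, on the same mini-batch.

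\begin{algorithm}[h]
\caption{VAV in explicit form}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_0$, shift $c$, schedules $(\alpha_t)$ and $(\psi_t)$, exponent $\nu$, horizon $T$
\For{$t=0,\dots,T-1$ and all coordinates $i$}
\State Evaluate $F_t$ and $G_t$, and set $\eta_t=\alpha_tF_t^\nu$
\State $r_{t,i}=\min\{\hat r_{t,i},F_t\}$ \quad (with $r_{0,i}=F_0$)
\State $x_{t+1,i}=x_{t,i}-\eta_t\,r_{t,i}\,G_{t,i}/\big(F_t(1+u_{t,i})\big)$
\State $\hat r_{t+1,i}=\chi_{\psi_t}(u_{t,i})\,r_{t,i}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Role of Parameters}
\begin{itemize}
\item \textbf{The relaxation parameter $\psi$:} Before the comparison with $F_{t+1}$, a step consumes the fraction
\begin{equation}\label{eq:loss}
1-\chi_\psi(u)^2=\frac{2(1-\psi)u+u^2}{(1+u)^2}
\end{equation}
of the energy $r^2$. Taking $\psi$ close to $1$ suppresses the first-order term. The remaining term is quartic in the gradient, which explains the role of the fourth moment.
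\item \textbf{The exponent $\nu$:} The gradient is multiplied by the random weight $F_t^{\nu-1}$. This creates the bias
\[
\beta=\sup_x\big\|\E\big[F(x;\xi)^{\nu-1}\big(G(x;\xi)-\nabla f(x)\big)\big]\big\| .
\]
For $\nu=1$ we always have $\beta=0$. For $\nu=0$ we have $\beta=0$ if the loss is exact or comes from an independent batch. In general, under the assumptions below, Cauchy--Schwarz gives $\beta\le\sigma\sigma_f/(2a^{3/2})$, where $\sigma_f^2$ bounds the variance of the loss.
\end{itemize}

\section{Theoretical Analysis}\label{sec:theory}
This section states the results and describes the main difficulty. All proofs are in Appendix~\ref{app}. We begin with the energy law. Similar minimum formulas for relaxed SAV schemes appear in \cite{eop,pbsav}.

\begin{theorem}\label{thm:stable}
For all $\eta_t>0$ and $\psi_t\in[0,1]$, the VAV iterates satisfy
\[
\tilde r_{t+1,i}=\frac{r_{t,i}}{1+u_{t,i}},\qquad 0<r_{t+1,i}=\min\{\chi_{\psi_t}(u_{t,i})\,r_{t,i},\,F_{t+1}\}\le r_{t,i}.
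\]
\end{theorem}

The convergence analysis uses six assumptions, each required for all $x$.
\begin{enumerate}
\item[(A.1)] \textbf{Sampling:} The $\xi_t$ are independent copies of $\xi$, and $x_0$ is deterministic.
\item[(A.2)] \textbf{Unbiasedness:} $\E\, G(x;\xi)=\nabla f(x)$ and $\E f(x;\xi)=f(x)$.
\item[(A.3)] \textbf{Noise moment:} $\E\|G(x;\xi)-\nabla f(x)\|^p\le\sigma^p$ for some $p\ge2$.
\item[(A.4)] \textbf{Bounded losses:} $0<a\le f(x;\xi)+c\le B$.
\item[(A.5)] \textbf{Bounded gradient:} $\|\nabla f(x)\|\le\gamma$.
\item[(A.6)] \textbf{Smoothness:} $\nabla f$ is $L$-Lipschitz.
\end{enumerate}
The list in \cite{vav} has $p=2$ and states (A.4) for $f$. Its proof, however, applies (A.4) and (A.5) to the sampled losses and gradients. Read in that way, its hypotheses give (A.3) for every $p$.

Throughout, $C$ and $\kappa$ denote positive constants that depend only on $(p,\sigma,a,B,\gamma,L)$ and may change from line to line. They do not depend on $n$, $T$ or $\delta$. We set
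\[
q=\min\{p,4\},\qquad \alpha_*=T^{-2/q},\qquad Q=T\alpha_*=T^{1-2/q},\qquad X=\frac{T^{1-p/q}}{\delta}.
\]
Thus $X=1/\delta$ for $p\le4$, and $Q=\sqrt T$ for $p\ge4$. The relaxation parameter is tied to the schedule by
\begin{equation}\label{eq:psi}
0<\alpha_t\le1,\qquad 0\le 1-\psi_t\le\tfrac12\alpha_t^{q/2-1}.
\end{equation}
This permits $\psi_t=1$, as well as values in the range $(0,1)$ used in \cite{vav}.

\begin{theorem}[Main theorem]\label{thm:main}
Assume (A.1)--(A.6) with $p>2$, and assume \eqref{eq:psi}. Let $T\ge2$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] \emph{Constant schedule.} If $\alpha_t=\alpha_*$, then with probability at least $1-\delta$,
\[
\cM_T\le C\,(Q^{-1}+\beta^2)\,(1+X)^{1/(p+1)} .
\]
\item[(ii)] \emph{Warm-up.} If $\alpha_t=\alpha_*(1+X)^{-2/(3p)}$ for $t<\lfloor T/2\rfloor$ and $\alpha_t=\alpha_*$ afterwards, then with probability at least $1-\delta$,
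\[
\cM_T\le C\,(Q^{-1}+\beta^2)\,(1+X)^{2/(3p)} .
\]
\end{enumerate}
\end{theorem}

The main difficulty is that a single large gradient can remove most of the energy permanently. We separate this effect from the descent argument through the inequality
\[
\cM_T\sum_{t<T}\alpha_t\min_i\hat r_{t,i}\ \le\ \sum_{t<T}\alpha_t\sum_i\hat r_{t,i}\,(\partial_if(x_t))^2 .
\]
The variable $\hat r_{t,i}$ is known before $\xi_t$ is drawn, so it plays the part of the surrogate step size in \cite{ward,vav}. When $\beta=0$, the right-hand side is bounded by a constant outside an event of negligible probability. The dependence on $\delta$ therefore comes from the sum on the left. This sum is small only if a large loss of energy happens \emph{early}. An estimate through $r_T$ alone misses this timing, and a warm-up exploits it.

The analysis also controls the quantity left open in \eqref{eq:old}, now for the relaxed method.

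\begin{theorem}\label{thm:r}
Under (A.1)--(A.5) and \eqref{eq:psi},
\[
\E\Big[\max_i r_{T,i}^{-p}\Big]\le a^{-p/2}\exp\Big(C\sum_{t<T}\alpha_t^{q/2}\Big).
\]
The right-hand side is bounded for both schedules of Theorem~\ref{thm:main}. For an infinite schedule with $\sum_t\alpha_t^{q/2}<\infty$, every $r_{t,i}$ has a positive limit almost surely.
\end{theorem}

Next we show that Theorem~\ref{thm:main} is sharp. Call a rule for choosing $(\eta_t,\psi_t)$ \emph{non-anticipating} if it uses only the earlier steps and the current loss $F_t$. This includes all deterministic schedules with either value of $\nu$. It also includes rules driven by $r_t$, such as the scheduler of \cite{vav}.

\begin{theorem}\label{thm:lower}
Fix $p>2$, $0<a<B$ and $\sigma,\gamma,L>0$. Let $T\ge2$ and $0<\delta<1/8$. In each case below there is a one-dimensional problem that satisfies (A.1)--(A.6), has $\beta=0$ and $G(x;\xi)=\partial_xf(x;\xi)$ almost surely, and has the stated property.
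\begin{enumerate}
\item[(i)] Given $\alpha>0$ and $\nu$, every non-anticipating rule with $\eta_t=\alpha F_t^\nu$ satisfies
\[
\PP\Big(\cM_T\ge\kappa\min\big\{1,\,Q^{-1}(1+X)^{1/(p+1)}\big\}\Big)>\delta .
\]
\item[(ii)] Every non-anticipating rule satisfies
\[
\PP\Big(\cM_T\ge\kappa\min\big\{1,\,Q^{-1}(1+X)^{2/(3p)}\big\}\Big)>\delta .
\]
\item[(iii)] Given $\psi\in[0,1)$, every non-anticipating rule with $\psi_t\le\psi$ satisfies $\PP(\cM_T\ge\kappa(1-\psi))\ge1/2$.
\end{enumerate}
\end{theorem}

Since $\cM_T\le\gamma^2$, parts (i) and (ii) match Theorem~\ref{thm:main} up to constants for all $T\ge 2$ and $\delta<1/8$. Part (iii) shows that a constant relaxation parameter must satisfy $1-\psi=O(1/Q)$ to give the rate $1/Q$. This is condition \eqref{eq:psi} at $\alpha_t=\alpha_*$.

A problem that satisfies (A.3) with $p>2$ also satisfies it with $p=2$. Letting $p$ approach $2$ in (ii), we see that bounded variance alone gives VAV no worst-case rate $T^{-\vartheta}$ with $\vartheta>0$. The obstruction is the term $u^2$ in \eqref{eq:loss}. It disappears if \eqref{eq:vav-c} is replaced by
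\begin{equation}\label{eq:full}
r_{t+1,i}=\min\{r_{t,i},F_{t+1}\}.
\end{equation}
This is the stochastic counterpart of the full relaxation in \cite{eop,pbsav}, and it keeps $r$ non-increasing. The resulting update is a component-wise NGN step \cite{ngn} multiplied by $\min_{l\le t}F_l/F_t$.

\begin{theorem}\label{thm:full}
Assume (A.1)--(A.6) with $p=2$, and let $\delta\in(0,1)$. Use \eqref{eq:full} with $\alpha_t=\sqrt{\log(2/\delta)/T}$. Then, with probability at least $1-\delta$,
\[
\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\le C\Big(\sqrt{\frac{\log(2/\delta)}{T}}+\beta^2\Big).
\]
\end{theorem}

Finally, the main theorem extends to unbounded objectives, such as quadratics.

\begin{corollary}\label{cor:unbounded}
Let $\nu=1$, and drop (A.5) and the upper bound in (A.4). Choose any $B>a$ and start from $r_{0,i}=\min\{F_0,\sqrt B\}$. There is $\varepsilon_0\in(0,1]$ such that, with the schedules multiplied by $\varepsilon_0$, both bounds of Theorem~\ref{thm:main} hold with probability at least $1-\delta-2T^{-1/8}$. Here $\varepsilon_0$ and $C$ depend on $f(x_0)-\inf f$ in place of $\gamma$.
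\end{corollary}

\section{Discussion of the Results}
\subsection{Interpreting the Rates}
The table lists the worst-case order of $\cM_T$ at confidence $1-\delta$ when $\beta=0$. Each entry is both an upper and a lower bound whenever it is at most $1$ and $\delta<1/8$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
 & $2<p\le4$ & $p>4$\\ \hline
Best constant schedule & $T^{-\frac{p-2}{p}}\,\delta^{-\frac1{p+1}}$ & $T^{-\frac12}\big(1+T^{1-\frac p4}/\delta\big)^{\frac1{p+1}}$\\
Best non-anticipating rule & $T^{-\frac{p-2}{p}}\,\delta^{-\frac2{3p}}$ & $T^{-\frac12}\big(1+T^{1-\frac p4}/\delta\big)^{\frac2{3p}}$\\ \hline
\end{tabular}
\end{center}
Sharpness refers to $T$ and $\delta$, with the shift and the problem constants held fixed. We have not optimized the dependence on those constants.

\subsection{Considerations for Implementation}
\begin{itemize}
\item \textbf{Choice of $\psi$:} A fixed value such as $0.95$ leaves a worst-case error that no non-anticipating learning rate removes. The choice $\psi=1$ is always covered by our theorems.
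\item \textbf{Correlated Loss and Gradient:} With a shared mini-batch and $\nu=0$, the bias term cannot be omitted (Remark~\ref{rem:bias}). Taking $\nu=1$ removes it at no cost.
\end{itemize}

\section{Conclusion}
Relaxation allows the VAV method to converge under persistent gradient noise while its energy variable decreases at every step. In the worst case, it attains the rate of SGD exactly when the noise has at least four moments. Its failure probability is governed by large gradients early in training, and a warm-up gives the best possible protection against them. Corresponding sharp rates for relaxed schemes with momentum are a natural next question.

\appendix
\section{Theoretical Analysis}\label{app}
Let $\E_t$ denote expectation conditional on $\xi_0,\dots,\xi_{t-1}$, and write
\[
g_t=\nabla f(x_t),\qquad U_t=\sum_iu_{t,i},\qquad A_N=\sum_{t<N}\alpha_t,\qquad H_N=\sum_{t<N}\alpha_t^{p/2}.
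\]
We put $\hat r_{0,i}=\sqrt B$, so that $r_{t,i}=\min\{\hat r_{t,i},F_t\}$ also holds at $t=0$. Both $x_t$ and $\hat r_t$ are functions of $\xi_0,\dots,\xi_{t-1}$. Assumptions (A.3)--(A.5) give
\begin{equation}\label{eq:moments}
\E_t\|G_t\|^{2m}\le C,\qquad \E_tU_t^m\le C\alpha_t^m\qquad(1\le m\le p/2).
\end{equation}

We use one standard concentration inequality (cf.\ \cite{freedman}). Let $V_t$ be a function of $\xi_0,\dots,\xi_t$ with $|V_t|\le M$, and let $\lambda,h>0$. Then, with probability at least $1-e^{-h}$,
\begin{equation}\label{eq:conc}
\sum_{t<T}V_t\le\sum_{t<T}\E_tV_t+\lambda e^{\lambda M}\sum_{t<T}\E_tV_t^2+\frac h\lambda .
\end{equation}
Indeed, $e^v\le1+v+v^2e^{|v|}$ gives $\E_te^{\lambda V_t}\le\exp(\lambda\E_tV_t+\lambda^2e^{\lambda M}\E_tV_t^2)$. Markov's inequality for the resulting exponential supermartingale yields \eqref{eq:conc}.

\subsection{The VAV Scheme is Stable}
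\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Substituting \eqref{eq:vav-a} into \eqref{eq:vav-b} gives $\tilde r_{t+1,i}=r_{t,i}/(1+u_{t,i})$. Also $(x_{t+1,i}-x_{t,i})^2/\eta_t=2u_{t,i}\tilde r_{t+1,i}^2$. Hence \eqref{eq:constraint} says that $r_{t+1,i}\le\hat r_{t+1,i}$, where
\[
\hat r_{t+1,i}=\chi_{\psi_t}(u_{t,i})\,r_{t,i}\ge\tilde r_{t+1,i}.
\]
If $F_{t+1}\le\hat r_{t+1,i}$, then $\omega_{t,i}=0$ is feasible and $r_{t+1,i}=F_{t+1}$. Otherwise, \eqref{eq:vav-c} decreases in $\omega_{t,i}$ from $F_{t+1}$ to $\tilde r_{t+1,i}$, and its first feasible value is $\hat r_{t+1,i}$. Finally, $0<\chi_\psi\le1$ by \eqref{eq:loss}.
\end{proof}

Note that $\chi_\psi(u)$ is non-decreasing in $\psi$. It is non-increasing in $u$, because its logarithmic derivative is $\psi/(1+2\psi u)-1/(1+u)\le0$.

\subsection{Convergence of the VAV Scheme}
\subsubsection*{Stage I: Bounding the weighted sum of squared gradients}
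Define $d_t=\alpha_t\sum_i\hat r_{t,i}g_{t,i}^2$ and $D=\sum_{t<T}d_t$. The next lemma applies to VAV with any $\psi_t$. It also applies to the variant \eqref{eq:full}, for which $\hat r_{t+1,i}=r_{t,i}$.

\begin{lemma}\label{lem:descent}
Assume (A.1)--(A.6) and $\alpha_t\le\bar\alpha\le1$. There is a constant $\kappa_*>0$ with the following property. If $\lambda,h>0$ and $\lambda e^{\lambda B}\bar\alpha\le\kappa_*$, then with probability at least $1-2e^{-h}$,
\[
D\le C\Big(1+\beta^2T\bar\alpha+T\bar\alpha^2+\lambda e^{\lambda B}T\bar\alpha^q+\frac h\lambda+\bar\alpha h\Big).
\]
\end{lemma}

\begin{proof}
The variable $r_t$ depends on the current sample through $F_t$, and we first control this dependence. Let
\[
\mu_t=\min\{\sqrt B,F_0,\dots,F_{t-1}\},\qquad j_t=1-\mu_{t+1}/\mu_t\in[0,1].
\]
By induction $\hat r_{t,i}\le\mu_t$, so $r_{t,i}/\hat r_{t,i}\ge\min\{1,F_t/\mu_t\}=1-j_t$. Moreover, $\sum_tj_t\le\sum_t\log(\mu_t/\mu_{t+1})\le\frac12\log(B/a)$. Apply \eqref{eq:conc} to $-j_t$ with $M=1$ and parameter $1/4$, and use $j_t^2\le j_t$. With probability at least $1-e^{-h}$,
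\begin{equation}\label{eq:j}
\sum_{t<T}\E_tj_t\le\log(B/a)+8h .
\end{equation}

Let $w_t=F_t^{\nu-1}\in[\kappa,C]$. The step can be written as
\begin{equation}\label{eq:step}
x_{t+1,i}-x_{t,i}=-\alpha_t\hat r_{t,i}\,w_t(1-\theta_{t,i})G_{t,i},\qquad 1-\theta_{t,i}=\frac{r_{t,i}}{\hat r_{t,i}(1+u_{t,i})}.
\end{equation}
Here $0\le\theta_{t,i}\le\min\{1,j_t+U_t\}$, so $\max_i\theta_{t,i}^2\le j_t+U_t$. Put $\bar w_t=\E_tw_t$, and define $e_t\in\mathbb R^n$ by
\[
\E_t[w_t(1-\theta_{t,i})G_{t,i}]=\bar w_tg_{t,i}+e_{t,i}.
\]
The definition of $\beta$ gives $\|e_t\|\le\beta+C\,\E_t[(j_t+U_t)^{1/2}\|G_t\|]$. By Cauchy--Schwarz and \eqref{eq:moments},
\[
\|e_t\|^2\le C(\beta^2+\alpha_t+\E_tj_t).
\]

Set $\Delta_t=f(x_{t+1})-f(x_t)$. We combine smoothness with $\|x_{t+1}-x_t\|\le C\alpha_t\|G_t\|$ and with $|g_{t,i}e_{t,i}|\le\frac12\bar w_tg_{t,i}^2+e_{t,i}^2/(2\bar w_t)$. For a constant $\kappa_0>0$, this gives
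\begin{equation}\label{eq:drift}
\E_t\Delta_t\le-2\kappa_0d_t+C\alpha_t(\beta^2+\alpha_t+\E_tj_t).
\end{equation}
For the second moment, (A.2) and (A.4) give $|\Delta_t|\le B$. Therefore
\[
|\Delta_t|\le|\langle g_t,x_{t+1}-x_t\rangle|+\min\big\{B,\tfrac L2\|x_{t+1}-x_t\|^2\big\}.
\]
By \eqref{eq:step} and $\hat r_{t,i}\le\sqrt B$, the square of the first term is at most $C\alpha_td_t\|G_t\|^2$. The square of the second is at most $C\alpha_t^q\|G_t\|^q$, because $\min\{B,v\}^2\le B^{2-q/2}v^{q/2}$. Hence
\begin{equation}\label{eq:var}
\E_t\Delta_t^2\le C_0(\alpha_td_t+\alpha_t^q).
\end{equation}

Take $\kappa_*=\kappa_0/C_0$, apply \eqref{eq:conc} to $\Delta_t$, and insert \eqref{eq:j}, \eqref{eq:drift} and \eqref{eq:var}. With probability at least $1-2e^{-h}$,
\begin{equation}\label{eq:sum}
\sum_{t<T}\Delta_t+\kappa_0D\le\frac h\lambda+C\big(\beta^2T\bar\alpha+T\bar\alpha^2+\bar\alpha(1+h)+\lambda e^{\lambda B}T\bar\alpha^q\big).
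\end{equation}
The lemma follows because $\sum_{t<T}\Delta_t\ge-B$.
\end{proof}

\subsubsection*{Stage II: A positive lower bound for the auxiliary variable}
Assume \eqref{eq:psi} and put $k=p/2$. Define
\[
z_t=\chi_{\psi_t}(U_t)^{-2}-1=\frac{2(1-\psi_t)U_t+U_t^2}{1+2\psi_tU_t},\qquad W_t=\prod_{l<t}(1+z_l).
\]
Since $u_{t,i}\le U_t$ and $F_t\ge\sqrt a$, induction with Theorem~\ref{thm:stable} gives
\begin{equation}\label{eq:rW}
\hat r_{t,i}\ge r_{t,i}\ge\sqrt{a/W_t}\qquad\text{for all }i.
\end{equation}
Since $\psi_t\ge1/2$, we have both $z_t\le U_t$ and $z_t\le\alpha_t^{q/2-1}U_t+U_t^{q/2}$. Thus \eqref{eq:moments} implies
\begin{equation}\label{eq:z}
\E_tz_t\le C\alpha_t^{q/2},\qquad \E_tz_t^k\le C\alpha_t^{k}.
\end{equation}
From $(1+z)^k\le1+C(z+z^k)$ we get $\E_t(1+z_t)^k\le1+C\alpha_t^{q/2}$. Consequently,
\begin{equation}\label{eq:W}
\E_m\big[(W_N/W_m)^k\big]\le\exp\Big(C\sum_{m\le t<N}\alpha_t^{q/2}\Big)\qquad(m\le N).
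\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:r}]
Combine \eqref{eq:rW} with \eqref{eq:W} for $m=0$. If $\alpha_t\le\alpha_*$, then $\sum_{t<T}\alpha_t^{q/2}\le1$. The claim for infinite schedules follows by monotone convergence.
\end{proof}

The next lemma takes account of when the energy is lost. For $p>4$, its proof uses the classical separation into small and large jumps \cite{nagaev}.

\begin{lemma}\label{lem:clock}
Assume (A.1)--(A.5), \eqref{eq:psi}, $T\ge2$ and $\alpha_t\le\alpha_*$. Let $S=\sum_{t<T}\alpha_tW_t^{-1/2}$. There is a constant $C_1$ such that, for all $\Lambda\ge C_1$ and $1\le N\le T$,
\[
\PP\Big(S<\frac{A_N}{\Lambda}\Big)\le C\Lambda^{-p}\Big(\frac{A_N}{A_T}\Big)^pH_N+T^{-2p}.
\]
\end{lemma}

\begin{proof}
The sequence $W_t$ is non-decreasing, so $S\ge A_NW_N^{-1/2}$ and $S\ge A_TW_T^{-1/2}$. The event in question therefore implies
\[
W_N>C_1^2\qquad\text{and}\qquad W_T^k>(\Lambda A_T/A_N)^p .
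\]
By Markov's inequality, it suffices to find an event $\Omega$ with $\PP(\Omega^c)\le T^{-2p}$ such that
\begin{equation}\label{eq:goal}
\E\big[W_T^k\,\mathbf 1\{W_N>C_1^2\}\,\mathbf 1_\Omega\big]\le CH_N .
\end{equation}
Under the present hypotheses, the right-hand side of \eqref{eq:W} is bounded by a constant whenever $m\le N\le T$.

Suppose first that $p\le4$, so that $q=p$ and $H_N\le1$. Take $C_1^2=2$ and let $\Omega$ be the whole space. On $\{W_N>2\}$ we have $W_N^k\le2(W_N^k-1)$. Two applications of \eqref{eq:W} bound the left-hand side of \eqref{eq:goal} by
\[
C\,\E[W_N^k-1]\le C(e^{CH_N}-1)\le CH_N .
\]

Now suppose that $p>4$, so that $k>2$ and $\alpha_*=T^{-1/2}$. H\"older's inequality and \eqref{eq:z} give
\[
\E_tz_t^2\le(\E_tz_t)^{\frac{k-2}{k-1}}(\E_tz_t^k)^{\frac1{k-1}}\le CT^{-1-\vartheta},\qquad \vartheta=\frac{k-2}{2(k-1)}>0 .
\]
Apply \eqref{eq:conc} to $\min\{z_t,1\}$ with $\lambda=\frac\vartheta2\log T$ and $h=2p\log T$. On an event $\Omega$ of probability at least $1-T^{-2p}$,
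\[
\sum_{t<T}\min\{z_t,1\}\le C+CT^{-\vartheta/2}\log T+4p/\vartheta\le C_2 .
\]
Take $C_1^2=e^{C_2}$. On $\Omega$, the inequality $W_N>C_1^2$ forces $z_t>1$ for some $t<N$. For each $t$, \eqref{eq:W} and \eqref{eq:z} give
\[
\E\big[W_T^k\mathbf 1\{z_t>1\}\big]\le C\,\E\big[W_t^k\,\E_t(2z_t)^k\big]\le C\alpha_t^k .
\]
Summing over $t<N$ proves \eqref{eq:goal}.
\end{proof}

\subsubsection*{Stage III: Bounding the gradient norm}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y=(1+X)^{1/(p+1)}$ in case (i), and $y=(1+X)^{2/(3p)}$ in case (ii). If $y>Q$, or if $T$ is below a fixed constant, the claim follows from $\cM_T\le\|g_0\|^2\le\gamma^2$. We may therefore assume that $y\le Q$ and that $T$ is large. Since $p+1\le3p/2$, we have $X\le Q^{3p/2}\le T^{3p/4}$ in both cases. This implies $\delta\ge T^{1-2p}$, and so $3T^{-2p}\le\delta/2$.

Apply Lemma~\ref{lem:descent} with $\bar\alpha=\alpha_*$, $\lambda=(\log T)/(4B)$ and $h=2p\log T$. Its hypothesis holds for large $T$, because $e^{\lambda B}=T^{1/4}$ and $\alpha_*\le T^{-1/2}$. Since $T\alpha_*^2\le1$ and $T\alpha_*^q=1/T$, we obtain
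\[
\PP\big(D\le C(1+\beta^2Q)\big)\ge1-2T^{-2p}.
\]
By \eqref{eq:rW}, $D\ge\sqrt a\,S\,\cM_T$. Lemma~\ref{lem:clock} now shows that
\begin{equation}\label{eq:master}
\PP\Big(\cM_T>C\Lambda\frac{1+\beta^2Q}{A_N}\Big)\le C\Lambda^{-p}\Big(\frac{A_N}{A_T}\Big)^pH_N+\frac\delta2 .
\end{equation}

Recall that $T\alpha_*^{p/2}=T^{1-p/q}=\delta X$. In case (i), take $N=\lfloor T/y\rfloor$. Then
\[
A_N\ge\frac Q{2y},\qquad \Big(\frac{A_N}{A_T}\Big)^pH_N\le y^{-p-1}\delta X\le\delta .
\]
In case (ii), take $N=\lfloor T/2\rfloor$. Then $A_T\ge Q/2$, and
\[
\frac Q{3y}\le A_N\le\frac Q{2y},\qquad \Big(\frac{A_N}{A_T}\Big)^pH_N\le y^{-p}\,y^{-p/2}\,\delta X\le\delta .
\]
In either case, a sufficiently large constant $\Lambda$ makes the right-hand side of \eqref{eq:master} at most $\delta$. The threshold in \eqref{eq:master} is then at most $Cy(Q^{-1}+\beta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
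Let $h=\log(2/\delta)$ and $\bar\alpha=\sqrt{h/T}$. If $\bar\alpha>1$, the claim follows from (A.5). Otherwise, apply Lemma~\ref{lem:descent} with $q=2$ and the constant $\lambda$ defined by $\lambda e^{\lambda B}=\kappa_*$. With probability at least $1-\delta$, we have $D\le C(h+\beta^2T\bar\alpha)$. Under \eqref{eq:full}, $\hat r_{t,i}=\mu_t\ge\sqrt a$. Hence $D\ge\sqrt a\,\bar\alpha\sum_{t<T}\|g_t\|^2$, and we divide by $T\bar\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unbounded}]
Let $f^*=\inf f$ and $M=2(f(x_0)-f^*+1)$. Let $\tau$ be the first time at which $f(x_t)\ge f^*+M$. For $t<\tau$, smoothness gives $\|g_t\|^2\le2LM$. Since $\nu=1$, we also have $w_t=1$ and $U_t\le\alpha_t\|G_t\|^2/(2\sqrt a)$. Thus \eqref{eq:moments} holds for $t<\tau$.

Redefine $\Delta_t$, $d_t$ and $z_t$ to be zero for $t\ge\tau$. For $t<\tau$, replace $\Delta_t$ by $\min\{f(x_{t+1}),f^*+M\}-f(x_t)$. This replacement increases neither $\Delta_t$ nor $|\Delta_t|$, and the new increment satisfies $|\Delta_t|\le M$. Hence \eqref{eq:drift}, \eqref{eq:var} and \eqref{eq:z} remain valid. So do \eqref{eq:sum} and both lemmas for the stopped quantities, with $e^{\lambda M}$ in place of $e^{\lambda B}$.

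Use \eqref{eq:sum} with $\bar\alpha=\varepsilon_0\alpha_*$, $\lambda=(\log T)/(4M)$ and $h=(\log T)/8$. Its right-hand side is at most $M/2+C\varepsilon_0$, which is less than $M/2+1$ for small $\varepsilon_0$. On $\{\tau\le T\}$, however, $\sum_{t<T}\Delta_t=M/2+1$. Therefore $\PP(\tau\le T)\le2T^{-1/8}$.

On $\{\tau>T\}$, the stopped quantities equal the original ones. The proof of Theorem~\ref{thm:main} then applies with $\gamma^2=2LM$, and the factor $\varepsilon_0$ changes only the constants.
\end{proof}

\subsection{The Rates are Sharp}
We now prove Theorem~\ref{thm:lower}. The objective is a long, gentle slope, and the noise exhausts the energy before the iterates can leave it.

\subsubsection*{Stage I: The problem}
For $\ell\in(0,1]$ and $K\ge1$, let $\mathcal Y(\ell,K)$ be the law of $Y=KI\max\{J,\ell\}^{-1/2}$. Here $J$ is uniform on $(0,1)$, and $I$ is an independent Bernoulli variable with mean $K^{-p}\ell^{p/2-1}$. For $0<v\le1$,
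\begin{equation}\label{eq:tail}
\PP(Y\ge Kv^{-1/2})=K^{-p}\ell^{p/2-1}\,v\,\mathbf 1\{v\ge\ell\}.
\end{equation}
Moreover, $\E Y^p=1+\ell^{p/2-1}\int_\ell^1v^{-p/2}\,dv\le p/(p-2)$.

A sample is a triple $\xi=(Y,Y',\Theta)$ with independent entries. We take $Y\sim\mathcal Y(\alpha_*,1)$, $Y'\sim\mathcal Y(\ell,K)$, and $\Theta$ uniform on $[0,4)$. The parameters $\ell$ and $K$ are chosen later. Set
\[
Z=\sigma'\max\{1,Y,Y'\},\qquad \sigma'=\sigma\Big(1+\frac{2p}{p-2}\Big)^{-1/p},
\]
so that $\E Z^p\le\sigma^p$. Let $\operatorname{tri}$ be the $4$-periodic triangular wave with range $[-1,1]$ and slopes $\pm1$. With $b=(B-a)/4$ and $0<\varepsilon\le\min\{\gamma,\sqrt{Lb},\sigma'/2\}$, define
\[
f(x)=\frac{a+B}2-c+b\sin\frac{\varepsilon x}b,\qquad f(x;\xi)=f(x)+b\operatorname{tri}\Big(\frac{Zx}b+\Theta\Big).
\]
We take $G=\partial_xf(x;\xi)$ and $x_0=0$.

The phase $Z_tx_t/b+\Theta_t$ modulo $4$ is uniform, and it is independent of the past and of $(Y_t,Y_t')$. Hence $G_t=g_t+\varsigma_tZ_t$ for a fair sign $\varsigma_t$. The loss noise, the sign $\varsigma_t$ and the pair $(Y_t,Y'_t)$ are independent of each other and of the past. It follows that (A.1)--(A.6) hold and that $\beta=0$. Since $\cos1>1/2$,
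\[
\cM_T\ge\varepsilon^2/4\qquad\text{on the event}\qquad\mathcal E=\Big\{\max_{t\le T}|x_t|\le b/\varepsilon\Big\}.
\]

\subsubsection*{Stage II: Bounding the displacement}
Let $\cG_t$ be generated by $\xi_0,\dots,\xi_{t-1}$ and $F_t$. Then $x_t$, $r_t$ and $\eta_t$ are $\cG_t$-measurable. Put $\bar\eta_t=\min\{\eta_t,1\}$. The constants below do not depend on $\varepsilon$, $\ell$, $K$ or the rule. We have
\[
|G_t|\ge Z_t/2\ge\sigma'/2,\qquad u_t\ge\eta_tZ_t^2/(8B),\qquad r_{t+1}\le\chi_1(u_t)r_t .
\]
By \eqref{eq:loss},
\begin{equation}\label{eq:qv}
(x_{t+1}-x_t)^2=\frac{4F_t^2}{G_t^2}\,\frac{u_t^2r_t^2}{(1+u_t)^2}\le C(r_t^2-r_{t+1}^2),\qquad\text{so}\qquad\sum_t(x_{t+1}-x_t)^2\le C .
\end{equation}

Next, $x_{t+1}-x_t=-(\eta_tr_t/F_t)\,\varphi(G_t)$, where $\varphi(v)=v/(1+\eta_tv^2/(2F_t^2))$. The function $\varphi$ is odd, and $|\varphi'(v)|\le(1+\kappa\eta_t)^{-1}$ for $v\ge\sigma'/2$. The average of $\varphi(G_t)$ over $\varsigma_t$ is $\frac12(\varphi(Z_t+g_t)-\varphi(Z_t-g_t))$, and $|g_t|\le\varepsilon$. Therefore
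\[
\big|\E[x_{t+1}-x_t\mid\cG_t]\big|\le C\varepsilon\,\bar\eta_tr_t .
\]
The martingale part of $x_t$ is controlled by Doob's $L^2$ inequality and \eqref{eq:qv}. For stopping times $\zeta\le\zeta'\le T$, we obtain
\begin{equation}\label{eq:disp}
\E\Big[\max_{\zeta\le t\le\zeta'}|x_t-x_\zeta|\ \Big|\ \cG_\zeta\Big]\le C+C\varepsilon\,\E\Big[\sum_{\zeta\le t<\zeta'}\bar\eta_tr_t\ \Big|\ \cG_\zeta\Big].
\end{equation}

We claim that, with $R=Q$, every stopping time $\zeta\le T$ satisfies
\begin{equation}\label{eq:budget}
\E\Big[\sum_{\zeta\le t<T}\bar\eta_tr_t\ \Big|\ \cG_\zeta\Big]\le CR\,r_\zeta .
\end{equation}
Steps with $\bar\eta_t<\alpha_*$ contribute at most $Qr_\zeta$. Consider a step with $\bar\eta_t\ge\alpha_*$, and note that $1-\chi_1(u)\ge\min\{u,1\}^2/8$.
\begin{itemize}
\item If $p\le4$, then by \eqref{eq:tail} the event $\{Y_t\ge\bar\eta_t^{-1/2}\}$ has conditional probability $\alpha_*^{p/2-1}\bar\eta_t=\bar\eta_t/Q$. On this event $u_t\ge\kappa$.
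\item If $p>4$, we use $u_t\ge\kappa\bar\eta_t$ together with $\bar\eta_t^2\ge\alpha_*\bar\eta_t=\bar\eta_t/Q$.
\end{itemize}
In both cases, $\E[r_t-r_{t+1}\mid\cG_t]\ge\kappa\bar\eta_tr_t/Q$. Summing over these steps proves \eqref{eq:budget}, because $r_t$ is non-increasing.

\subsubsection*{Stage III: One early large gradient}
\begin{lemma}\label{lem:spike}
Let $s\ge1$ and $\varepsilon^2=\kappa_1/s$, where $\kappa_1$ is a sufficiently small constant. Let $R>0$ and $K=\max\{1,R/s\}$, and suppose that \eqref{eq:budget} holds.
\begin{enumerate}
\item[(a)] If $R\le s$, then $\PP(\mathcal E)\ge1/2$.
\item[(b)] If $R>s$ and $\sum_{t<T}\bar\eta_t\mathbf 1\{\bar\eta_t<\ell\}\le s/2$ surely, then
\[
\PP(\mathcal E)\ge\min\{1/8,\Pi/16\},\qquad \Pi=sK^{-p}\ell^{p/2-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), \eqref{eq:disp}, \eqref{eq:budget} and Markov's inequality give $\PP(\mathcal E^c)\le C(\varepsilon+\varepsilon^2s)\le C(\sqrt{\kappa_1}+\kappa_1)\le1/2$.

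In case (b), call step $t$ a \emph{spike} if $Y_t'\ge K\bar\eta_t^{-1/2}$. A spike has $u_t\ge\kappa K^2$. Since $\chi_1(u)^2\le2/u$, it leaves $r_{t+1}\le C/K=Cs/R$. Let $\zeta$ be the first $t\ge1$ at which one of the following holds:
\begin{enumerate}
\item[(1)] step $t-1$ is a spike;
\item[(2)] $\sum_{l<t}\bar\eta_l\ge s$;
\item[(3)] $t=T$;
\item[(4)] $|x_t|>b/(4\varepsilon)$.
\end{enumerate}
Let $P_m$ be the probability that condition $(m)$ holds at time $\zeta$.

By \eqref{eq:qv}, each step has length at most $C\le b/(4\varepsilon)$. Hence $|x_t|\le b/(2\varepsilon)$ for all $t\le\zeta$. In particular, we are done if $P_3\ge1/4$. Since $\sum_{t<\zeta}\bar\eta_t\le2s$, inequality \eqref{eq:disp} gives $P_4\le C(\varepsilon+\varepsilon^2s)\le1/4$. We may therefore assume that $P_1+P_2\ge1/2$.

The number of spikes among the steps $t<\zeta$ equals the indicator of (1). By \eqref{eq:tail},
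\[
P_1=\frac\Pi s\,\E\sum_{t<\zeta}\bar\eta_t\mathbf 1\{\bar\eta_t\ge\ell\}\ge\frac\Pi2P_2 .
\]
It follows that $P_1\ge\min\{1/4,\Pi/8\}$. When (1) holds, $Rr_\zeta\le Cs$. By \eqref{eq:disp} and \eqref{eq:budget}, the conditional probability that $\max_{\zeta\le t\le T}|x_t-x_\zeta|>b/(2\varepsilon)$ is then at most $C(\varepsilon+\varepsilon^2s)\le1/2$. Thus $\PP(\mathcal E)\ge P_1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varrho=1/(p+1)$ in case (i), and $\varrho=2/(3p)$ in case (ii). Set
\[
\kappa_2=2^{-4-p/2},\qquad y=\min\big\{Q,\max\{1,(\kappa_2X)^\varrho\}\big\},\qquad s=Q/y\in[1,Q].
\]
On $\mathcal E$ we have $\cM_T\ge\kappa_1y/(4Q)\ge\kappa\min\{1,Q^{-1}(1+X)^\varrho\}$. It remains to show that $\PP(\mathcal E)>\delta$.

We apply Lemma~\ref{lem:spike} with a value $R\le Q$. If $R\le s$, part (a) suffices. If $R>s$, then $y>1$, so $y^{1/\varrho}\le\kappa_2X$. In that case we check the hypothesis of part (b) and show that $\Pi\ge32\delta$. We use the identity $Q^{p/2}T^{1-p/2}=\delta X$.

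(i) Take $\ell=\min\{1,\alpha a^{\nu/2}\}$, so that $\ell\le\bar\eta_t\le C\ell$ for all $t$. Then \eqref{eq:budget} holds with $R=\min\{Q,T\ell\}$, and no step has $\bar\eta_t<\ell$. Since $\ell\ge R/T$ and $R\le Q$,
\[
\Pi\ge s^{p+1}R^{-p/2-1}T^{1-p/2}\ge y^{-p-1}\delta X\ge\delta/\kappa_2\ge32\delta .
\]

(ii) Take $R=Q$ and $\ell=s/(2T)$. These choices do not depend on the rule. The values $\bar\eta_t<\ell$ sum to at most $s/2$, and
\[
\Pi=y^{-p}s^{p/2}(2T)^{1-p/2}=2^{1-p/2}y^{-3p/2}\delta X\ge32\delta .
\]

(iii) By \eqref{eq:loss}, $1-\chi_\psi(u)^2\ge(1-\psi)u/(1+u)$. Since $u_t\ge\kappa\bar\eta_t$, this gives $r_t-r_{t+1}\ge\kappa(1-\psi)\bar\eta_tr_t$. Hence \eqref{eq:budget} holds with $R=1/(1-\psi)$. Apply Lemma~\ref{lem:spike}(a) with $s=R$ and $\ell=1$.
\end{proof}

\begin{remark}\label{rem:bias}
\textit{The bias term is needed when $\nu=0$.} Let $m=(\sqrt B+\sqrt a)/2$ and $b=(\sqrt B-\sqrt a)/2$. Take two equally likely samples with $F(x;\pm)=m\pm b\sin(\varepsilon x)$, and let $G=\partial_xf(x;\xi)$. For a small fixed $\varepsilon$, all the assumptions hold, and
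\[
f'(x)=b^2\varepsilon\sin(2\varepsilon x),\qquad G/F=\pm2b\varepsilon\cos(\varepsilon x).
\]
In particular, $u_t$ does not depend on the sign. Each step is therefore a martingale difference of size at most $C\varepsilon\alpha_t$, plus a term of size at most $C\varepsilon\alpha_tj_t$ that comes from $\hat r_t-r_t$. For $\alpha_t\le T^{-1/2}$, Doob's inequality gives $\E\max_{t\le T}|x_t-x_0|\le C\varepsilon$. Starting from $x_0=\pi/(4\varepsilon)$, we get $\cM_T\ge b^4\varepsilon^2/2$ with probability at least $1/2$, for every $T$.
\end{remark}

\begin{remark}
\textit{The scalar scheme.} The upper bounds also hold for relaxed SAV with a single auxiliary variable, by replacing $u_{t,i}$ with $U_t$ in the proofs. The lower bounds are one-dimensional, so they apply to both schemes.
\end{remark}

\end{document}
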